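Claude

*Autonomous unpublished manuscript*

Research Article

# Relaxed Cocoercive Variational Inequalities without Monotonicity: Existence on Bounded Round Sets and the Exact Threshold for Ellipsoids

Results on variational inequalities with an $L$-Lipschitzian relaxed $(\gamma,r)$-cocoercive operator usually assume $r>\gamma L^2$, which makes the operator strongly monotone. We show that the shape of the feasible set can weaken this assumption. To each closed convex set $K$ in a real Hilbert space we attach a roundness $\omega(K)\in[0,1]$, and we prove that a solution exists whenever $K$ is bounded and $r>\gamma L^2-\omega(K)L$. For bounded noncompact $K$, this condition is equivalent to a uniform well-posedness estimate. On an infinite-dimensional solid ellipsoid with essential condition number $\kappa$, the problem is solvable for every operator of the class if and only if $r>\gamma L^2-2L\sqrt\kappa/(1+\kappa)$, and an affine counterexample exists already at equality. We apply the existence theorem to bounded common fixed point sets with nonempty interior.

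## 1. Introduction

Throughout, $H$ is a real Hilbert space and $K\subset H$ is nonempty, closed, and convex. For $F:H\to H$, the variational inequality of Stampacchia [1] asks for $q\in K$ with

$$\langle F(q),y-q\rangle\ge 0,\quad \forall y\in K. \tag{1}$$

A much studied case is $K=\bigcap_{i=1}^N\operatorname{Fix}(T_i)$, where each $T_i$ is a strict pseudocontraction. This means that, for some $k_i\in[0,1)$ and all $x,y\in H$,

$$\|T_ix-T_iy\|^2\le\|x-y\|^2+k_i\|(I-T_i)x-(I-T_i)y\|^2 .$$

These fixed point sets are closed and convex, and every $K$ arises in this way from its metric projection $P_K$. Yamada's hybrid steepest-descent method [2] and its descendants (see [3]) solve (1) over such sets when $F$ is Lipschitzian and strongly monotone.

Gong and Wen [4] proposed to replace strong monotonicity by relaxed $(\gamma,r)$-cocoercivity:

$$\langle F(x)-F(y),x-y\rangle\ge-\gamma\|F(x)-F(y)\|^2+r\|x-y\|^2,\quad\forall x,y\in H. \tag{2}$$

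For an $L$-Lipschitzian $F$ satisfying (2), they studied the parallel scheme

$$y_n=(1-\beta_n)x_n+\beta_n\sum_{i=1}^N\eta_i^{(n)}T_ix_n,\qquad x_{n+1}=(1-\alpha_n)x_n+\alpha_n(I-\lambda_n\mu F)y_n. \tag{3}$$

Their main theorem asserts strong convergence to the solution of (1) when $0<\mu<2(r-\gamma L^2)/L^2$, under control conditions on the other parameters. Put

$$\delta=\frac{\gamma L^2-r}{L}. \tag{4}$$

The interval for $\mu$ is nonempty only if $\delta<0$, and then (2) makes $F$ strongly monotone with constant $r-\gamma L^2$. Unique solvability in this range is recorded in [5]. If $\delta=0$, then $F$ is monotone and (1) is solvable on bounded sets [6].

Nonmonotone operators enter only when $\delta>0$. This raises a question that precedes any algorithm: *on which feasible sets does (1) still have a solution when $\delta>0$, and how large may $\delta$ be?*

On compact sets Schauder's theorem gives a solution. On noncompact sets the usual substitutes for monotonicity are unavailable. For $\delta>0$ the class contains $L$ times a rotation through a fixed obtuse angle in infinitely many orthogonal planes, and this operator is neither pseudomonotone in the sense of Brezis [7] nor quasimonotone [8]. Frasca and Villani [9] showed that (1) can fail on a ball for a continuous affine operator. Ricceri [10] obtained solutions for smooth operators on sufficiently small balls, under a nondegeneracy condition. Inequality (2) also appears, as semimonotonicity, in the analysis of splitting methods [11], and the effect of geometry on computational complexity is studied in [12]. We know of no existence theorem for the whole class with $\delta>0$ on a bounded noncompact set.

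In this paper we introduce the roundness $\omega(K)\in[0,1]$ and prove the following.

(a) If $K$ is bounded and $\delta<\omega(K)$, then (1) has a nonempty compact solution set. For bounded noncompact $K$, the condition $\delta<\omega(K)$ is equivalent to a uniform well-posedness estimate (Theorems 8 and 9).

(b) For a solid ellipsoid in infinite dimensions with essential condition number $\kappa$, problem (1) is solvable for the whole class if and only if $\delta<2\sqrt\kappa/(1+\kappa)$ (Theorem 11).

(c) If $K=\bigcap_i\operatorname{Fix}(T_i)$ is bounded and has an interior point, then $\delta<\min_i\omega(\operatorname{Fix}(T_i))$ suffices. For balls and half-spaces this reads $r>\gamma L^2-L$ (Theorem 12).

(d) For one $m$-strongly convex constraint with $M$-Lipschitzian gradient and a given Slater point, and for $\delta<2\sqrt{mM}/(m+M)$, an $\varepsilon$-approximate Karush-Kuhn-Tucker pair can be found with $O(\log^2(1/\varepsilon))$ evaluations, independently of the dimension (Theorem 16).

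No uniqueness is claimed for $\delta\ge0$. Example 14 shows that, for general $K$, the converse in (a) cannot be stated for mere solvability.

Several tools are borrowed. The angle of an operator is due to Gustafson [13], and separating two graphs along a homotopy is a known device in feedback theory [14]. That device does not apply directly, because the normal cone mapping of a ball already has angle $\pi/2$. Our point is to measure this angle modulo compact sets. We then use Robinson's normal map [15] and a continuation argument from the theory of Furi, Martelli, and Vignoli [16, 17]. Measuring well-posedness by noncompactness goes back to [18], and following a single multiplier is standard for trust-region problems [19].

## 2. Preliminaries

The arrows $\to$ and $\rightharpoonup$ stand for norm and weak convergence. The normal cone of $K$ at $x\in K$ is $N_K(x)$. Thus $P_K(x+v)=x$ exactly when $v\in N_K(x)$, and (1) says that $-F(q)\in N_K(q)$.

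We use two standard formulas [20]. If finitely many closed convex sets $K_i$ have a common interior point, then $N_{\bigcap K_i}=\sum_iN_{K_i}$. If $g$ is convex and Fréchet differentiable with $\inf g<0$, then
$$N_{\{g\le0\}}(x)=\{t\nabla g(x):t\ge0,\ tg(x)=0\}.$$

*Definition 1.* For $\gamma,r,L>0$, let $\mathcal C=\mathcal C(\gamma,r,L)$ be the class of $L$-Lipschitzian mappings $F:H\to H$ satisfying (2). We always assume $\delta\ge-1$, since otherwise the class is empty for $H\ne\{0\}$.

**Lemma 2.** *Let $F\in\mathcal C$ and $\nu=r/(1+\gamma L)$. For $\xi=x-y$ and $u=F(x)-F(y)$,*

$$\|u\|\ge\nu\|\xi\|,\qquad\langle u,\xi\rangle\ge-\delta\|u\|\|\xi\|. \tag{5}$$

*Conversely, if $U$ is a linear isometry with $\langle Ux,x\rangle\ge-\delta\|x\|^2$ for all $x$, then $x\mapsto L(Ux-h)$ belongs to $\mathcal C$ for every $h\in H$.*

*Proof.* Since $\|u\|\le L\|\xi\|$, inequality (2) gives both $r\|\xi\|^2\le(1+\gamma L)\|u\|\|\xi\|$ and $\langle u,\xi\rangle\ge(r/L-\gamma L)\|u\|\|\xi\|$. For the converse,
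$$\langle LU\xi,\xi\rangle\ge(r-\gamma L^2)\|\xi\|^2=r\|\xi\|^2-\gamma\|LU\xi\|^2. \qquad\square$$

The angle $\angle(u,\xi)\in[0,\pi]$ between nonzero vectors obeys the triangle inequality. It does not increase when a nonnegative multiple of $\xi$ is added to $u$. If $\angle(u,\zeta)\le\psi\le\pi$, then

$$\|u+\zeta\|\ge\cos(\psi/2)\,(\|u\|+\|\zeta\|), \tag{6}$$

because $\|u+\zeta\|^2\ge\cos^2(\psi/2)(\|u\|+\|\zeta\|)^2+\sin^2(\psi/2)(\|u\|-\|\zeta\|)^2$.

Call $g$ an *$(m,M)$-function* if it is $m$-strongly convex with $M$-Lipschitzian gradient, where $0<m\le M$. Put $\xi=x-y$ and $\zeta=\nabla g(x)-\nabla g(y)$. The Baillon-Haddad theorem [20], applied to $g-\frac m2\|\cdot\|^2$, gives $(m+M)\langle\zeta,\xi\rangle\ge\|\zeta\|^2+mM\|\xi\|^2$. Hence

$$\langle\zeta,\xi\rangle\ge\omega_{m,M}\|\zeta\|\|\xi\|,\qquad\omega_{m,M}:=\frac{2\sqrt{mM}}{m+M}. \tag{7}$$

*Definition 3.* A *normal sequence* of $K$ is a sequence $(x_n,v_n)$ with $x_n\in K$, $v_n\in N_K(x_n)$, $x_n\rightharpoonup x$, and $v_n\rightharpoonup v$, for which the limits

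$$a=\lim\|x_n-x\|,\qquad b=\lim\|v_n-v\|,\qquad p=\lim\langle v_n-v,x_n-x\rangle$$

exist. The *roundness* $\omega(K)$ is the infimum of $p/(ab)$ over all normal sequences with $ab>0$. If there are none, we put $\omega(K)=1$.

*Remark 4.* Every bounded sequence in the graph of $N_K$ has a normal subsequence. Along a normal sequence, letting first $n\to\infty$ and then $k\to\infty$ gives

$$\|x_n-x_k\|^2\to2a^2,\qquad\|v_n-v_k\|^2\to2b^2,\qquad\langle v_n-v_k,x_n-x_k\rangle\to2p. \tag{8}$$

Since $N_K$ is monotone, $p\ge0$. Thus $0\le\omega(K)\le1$, and $p\ge\omega(K)ab$ for every normal sequence.

For a bounded set $X$, Kuratowski's measure $\chi(X)$ is the infimum of those $d$ for which finitely many sets of diameter at most $d$ cover $X$. We use its standard properties [17]. It vanishes exactly on relatively compact sets, is unchanged by taking closed convex hulls, and satisfies $\chi(X+Y)\le\chi(X)+\chi(Y)$. A $k$-Lipschitzian mapping multiplies it by at most $k$. A decreasing sequence of nonempty closed bounded sets with $\chi\to0$ has a nonempty compact intersection.

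Call a continuous $\Phi:H\to H$ *stably solvable* if $\Phi(w)=h(w)$ has a solution for every continuous $h:H\to H$ with relatively compact range. This notion and the next lemma are variants of those in [16, 17]. We include the proof.

**Lemma 5.** *Suppose that $\Phi$ is stably solvable, that $\Phi-I$ has bounded range, and that $\chi(X)\le C\chi(\Phi(X))$ for all bounded $X$. If $G:H\to H$ has bounded range and is $k$-Lipschitzian with $kC<1$, then $\Phi+G$ is stably solvable.*

*Proof.* Let $h$ be continuous with relatively compact range, and put $f=h-G$. Define
$$D_0=\overline{\operatorname{co}}\,f(H),\qquad D_{n+1}=\overline{\operatorname{co}}\,f(\Phi^{-1}(D_n)).$$
These sets decrease, and they are nonempty because $\Phi$ is onto. Their preimages under $\Phi$ are bounded, so
$$\chi(D_{n+1})\le k\chi(\Phi^{-1}(D_n))\le kC\chi(D_n).$$
Hence $D=\bigcap_nD_n$ is nonempty, compact, and convex, and $f(\Phi^{-1}(D))\subset D$. Choose $w$ with $\Phi(w)=P_Df(w)$. Then $\Phi(w)\in D$, so $f(w)\in D$ and $\Phi(w)=f(w)$. $\square$

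**Proposition 6.** *Let $K$ be bounded.*

(i) (See [6].) *If $F$ is continuous and monotone, then (1) has a solution.*

(ii) (See Lin and Sternfeld [21].) *If $K$ is not compact, then some Lipschitzian mapping $f:K\to K$ has no fixed point.*

## 3. Main Results

**Lemma 7.** *Let $K$ be bounded, $F\in\mathcal C$, and $\delta<\omega(K)$. Put $\theta=\arccos(-\delta)$, $\Theta=\arccos\omega(K)$, and*

$$c_0=\cos\frac{\theta+\Theta}2,\qquad c_1=\min\{1,\nu\}\cos\frac\theta2,\qquad\Phi_s=I+s(F-I)P_K.$$

*Then $c_0,c_1\in(0,1]$, and for all $s\in[0,1]$ and all bounded $X\subset H$,*

$$\chi(X)\le\frac2{c_0c_1}\,\chi(\Phi_s(X)). \tag{9}$$

*Proof.* The hypothesis $\delta<\omega(K)$ says that $\theta+\Theta<\pi$, so both constants are positive. With $F_s=(1-s)I+sF$, we have $\Phi_s(w)=F_s(P_Kw)+(w-P_Kw)$.

Let $0<d<\chi(X)/2$ and $\varepsilon>\chi(\Phi_s(X))$. Finitely many balls of radius $d$ cannot cover $X$, so $X$ contains a sequence with $\|w_n-w_k\|\ge d$ for $n\ne k$. After passing to a subsequence, $\|\Phi_s(w_n)-\Phi_s(w_k)\|\le\varepsilon$ for all $n,k$, and $(x_n,v_n)=(P_Kw_n,w_n-P_Kw_n)$ is a normal sequence.

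By (8), there are indices $n_j\ne k_j$ such that $\xi_j=x_{n_j}-x_{k_j}$ and $\zeta_j=v_{n_j}-v_{k_j}$ satisfy
$$\|\xi_j\|^2\to2a^2,\qquad\|\zeta_j\|^2\to2b^2,\qquad\langle\zeta_j,\xi_j\rangle\to2p.$$
Put $u_j=F_s(x_{n_j})-F_s(x_{k_j})$. By (5) and (6), $\|u_j\|\ge c_1\|\xi_j\|$. Moreover, $\angle(u_j,\xi_j)\le\theta$ whenever $\xi_j\ne0$.

If $ab>0$, then $\angle(\xi_j,\zeta_j)\le\Theta+o(1)$, so $\angle(u_j,\zeta_j)\le\theta+\Theta+o(1)$. By (6),

$$\|u_j+\zeta_j\|\ge c_0(\|u_j\|+\|\zeta_j\|)-o(1). \tag{10}$$

If $ab=0$, then $u_j\to0$ or $\zeta_j\to0$, and (10) holds again. Therefore
$$\varepsilon\ge\|u_j+\zeta_j\|\ge c_0c_1\|\xi_j+\zeta_j\|-o(1)\ge c_0c_1d-o(1),$$
which proves (9). $\square$

For $\varepsilon\ge0$, define the set of approximate solutions
$$S_\varepsilon(F)=\{x\in K:\|F(x)+v\|\le\varepsilon\text{ for some }v\in N_K(x)\}.$$
Then $S_0(F)$ is the solution set of (1).

**Theorem 8.** *Let $K$ be bounded and $\delta<\omega(K)$. For every $F\in\mathcal C$, the solution set of (1) is nonempty and compact. There is a constant $C$, depending only on $\gamma,r,L$, and $\omega(K)$, such that*

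$$\chi(S_\varepsilon(F))\le C\varepsilon,\quad\forall F\in\mathcal C,\ \varepsilon\ge0. \tag{11}$$

*Every sequence $x_n\in S_{\varepsilon_n}(F)$ with $\varepsilon_n\to0$ has a subsequence converging strongly to a solution.*

*Proof.* The mapping $\Phi_0=I$ is stably solvable by Schauder's theorem. The mapping $(F-I)P_K$ has bounded range and is $(L+1)$-Lipschitzian. By Lemmas 5 and 7, stable solvability passes from $\Phi_s$ to $\Phi_{s'}$ whenever $|s'-s|(L+1)<c_0c_1/2$. After finitely many steps we reach $\Phi_1$. Thus $\Phi_1(w)=0$ for some $w$, and $q=P_Kw$ satisfies $-F(q)=w-q\in N_K(q)$.

If $v\in N_K(x)$, then $P_K(x+v)=x$ and $\Phi_1(x+v)=F(x)+v$. Hence $S_\varepsilon(F)\subset P_K(X_\varepsilon)$, where $X_\varepsilon=\{w:\|\Phi_1(w)\|\le\varepsilon\}$ is bounded. Now (9) gives (11) with $C=4/(c_0c_1)$. In particular, the closed set $S_0(F)$ is compact.

Finally, let $x_n\in S_{\varepsilon_n}(F)$ with $\varepsilon_n\to0$. By (11), applied to its tails, this sequence is relatively compact. For every $y\in K$ we have $\langle F(x_n),y-x_n\rangle\ge-\varepsilon_n\|y-x_n\|$, so each strong cluster point solves (1). $\square$

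**Theorem 9.** *Let $K$ be bounded and noncompact. Then (11) holds for some $C$ if and only if $\delta<\omega(K)$. If $\delta>\omega(K)$, there is an affine $F\in\mathcal C$ with $\inf_{\varepsilon>0}\chi(S_\varepsilon(F))>0$.*

*Proof.* In view of Theorem 8, we assume $\delta\ge\omega(K)$.

First, we find a normal sequence with $ab>0$. Choose $y_n\in K$ with $y_n\rightharpoonup y$ and $\|y_n-y\|\to d>0$. Put $w_n=y+R(y_n-y)$, where $Rd>\operatorname{diam}K$. Along a subsequence, $(x_n,v_n)=(P_Kw_n,w_n-P_Kw_n)$ is normal, and $b\ge Rd-a>0$. If $a=0$, then
$$0\ge\langle v_n,y_n-x_n\rangle\to\|y-x\|^2+Rd^2,$$
which is impossible. So $ab>0$.

Put $\psi_0=\arccos(\min\{\delta,1\})$. For a normal sequence with $ab>0$, let $\psi=\arccos(p/(ab))$ and $\psi'=\max\{\psi,\psi_0\}$. The supremum of the angles $\psi$ is $\arccos\omega(K)\ge\psi_0$. We can therefore choose the sequence so that $\psi'-\psi$ is arbitrarily small, and equal to zero if $\delta>\omega(K)$.

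Rescale the normals so that $b=La$. Along a subsequence there is an orthonormal system $\{e_n,f_n\}_n$ with

$$x_n-x=ae_n+o(1),\qquad v_n-v=La(\cos\psi\,e_n+\sin\psi\,f_n)+o(1). \tag{12}$$

Indeed, if $\psi>0$, solving (12) without error terms gives weakly null, asymptotically orthonormal pairs. The Gram-Schmidt process changes a sufficiently sparse subsequence of them by $o(1)$. If $\psi=0$, orthonormalize a sparse subsequence of $(x_n-x)/a$, retain every second term, and use the others as the $f_n$.

On each plane $\operatorname{span}\{e_n,f_n\}$, let $U$ be minus the rotation through $\psi'$. Let $U=I$ on the orthogonal complement of these planes. By Lemma 2, $F(z)=LU(z-x)-v$ belongs to $\mathcal C$. By (12),
$$\|F(x_n)+v_n\|\le La(\psi'-\psi)+o(1).$$
For every $\varepsilon>La(\psi'-\psi)$, the set $S_\varepsilon(F)$ thus contains a tail of $\{x_n\}$, and $\chi(S_\varepsilon(F))\ge\sqrt2\,a$. Estimate (11) would force $\sqrt2\le CL(\psi'-\psi)$, which fails for a suitable sequence. The choice $\psi'=\psi$ gives the last assertion. $\square$

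The following rules make the roundness easy to bound.

**Proposition 10.** (i) *Compact convex sets and closed half-spaces have roundness $1$.*

(ii) *Let $g$ be convex and Fréchet differentiable with $\inf g<0$. Suppose that $\nabla g=\nabla g_0+Q$, where $g_0$ is an $(m,M)$-function and $Q$ maps bounded sets to relatively compact sets. Then $\omega(\{g\le0\})\ge\omega_{m,M}$. In particular, closed balls have roundness $1$.*

(iii) *If closed convex sets $K_1,\dots,K_N$ have a common interior point, then $\omega(\bigcap_iK_i)\ge\min_i\omega(K_i)$.*

(iv) *If $K_1,K_2$ are bounded, closed, and convex, then $\omega(K_1+K_2)\ge\min_i\omega(K_i)$.*

*Proof.* Take a normal sequence of the set in question. Passing to subsequences does not change $a,b,p$.

(i) In the first case $a=0$, and in the second $b=0$.

(ii) Write $v_n=t_n\nabla g(x_n)$ with $t_n\ge0$ and $t_ng(x_n)=0$. If $g(z)<0$, then $\langle v_n,x_n-z\rangle\ge t_n|g(z)|$, so $\{t_n\}$ is bounded. We may assume that $t_n\to t$ and that $Q(x_n)$ converges. Then
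$$v_n-v_k=t(\nabla g_0(x_n)-\nabla g_0(x_k))+o(1)\quad(n,k\to\infty),$$
and (7) and (8) give $p\ge\omega_{m,M}ab$.

(iii) Write $v_n=\sum_iv_n^i$ with $v_n^i\in N_{K_i}(x_n)$. If every $K_i$ contains the ball with center $z$ and radius $\rho$, then $\rho\sum_i\|v_n^i\|\le\langle v_n,x_n-z\rangle$. We may thus assume that each $(x_n,v_n^i)$ is normal, with limits $a,b_i,p_i$. Now $p=\sum_ip_i\ge\sum_i\omega(K_i)ab_i$, while $b\le\sum_ib_i$.

(iv) The sum is weakly compact, hence closed. Write $x_n=x_n^1+x_n^2$ with $x_n^i\in K_i$. Then $v_n\in N_{K_i}(x_n^i)$. Along a subsequence, $p=p_1+p_2\ge\sum_i\omega(K_i)a_ib$, while $a\le a_1+a_2$. $\square$

For ellipsoids, existence itself is lost exactly at $\delta=\omega(K)$.

**Theorem 11.** *Let $\dim H=\infty$, let $A$ be a bounded, self-adjoint, strongly positive linear operator, and let $K=\{x:\langle Ax,x\rangle\le1\}$. Let $m$ and $M$ be the least and greatest points of the essential spectrum of $A$, and put $\kappa=M/m$. Then $\omega(K)=2\sqrt\kappa/(1+\kappa)$, and (1) has a solution for every $F\in\mathcal C$ if and only if*

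$$r>\gamma L^2-\frac{2\sqrt\kappa}{1+\kappa}\,L. \tag{13}$$

*If (13) fails, then (1) has no solution for some affine $F\in\mathcal C$.*

*Proof.* Condition (13) reads $\delta<\omega_{m,M}$. Truncating the spectrum of $A$ to $[m,M]$ changes $A$ by a compact operator. Hence $\omega(K)\ge\omega_{m,M}$ by Proposition 10(ii), and Theorem 8 proves sufficiency.

We shall construct a vector $h$ and a linear isometry $U$, with $\langle Ux,x\rangle\ge-\omega_{m,M}\|x\|^2$, for which the system

$$(U+tA)q=h,\qquad t\ge0,\qquad\langle Aq,q\rangle\le1,\qquad t(1-\langle Aq,q\rangle)=0 \tag{14}$$

has no solution $(q,t)$. Then (1) has no solution for $F(x)=L(Ux-h)$, and $F\in\mathcal C$ whenever $\delta\ge\omega_{m,M}$. Theorem 8, used with parameters for which $\delta=\omega_{m,M}$, then also gives $\omega(K)\le\omega_{m,M}$.

Multiplying $A$ by a positive number dilates $K$, and this can be offset by dilating $h$. So we assume $mM=1$.

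*Case 1: $m=M=1$.* Since $A-I$ is compact, there are orthonormal eigenvectors $e_0,e_1,\dots$ whose eigenvalues satisfy $\sum_j|\log a_j|\le\log2$. Let $Ue_j=e_{j+1}$, let $U=I$ on the orthogonal complement of the $e_j$, and put $h=(a_0e_0+e_1)/4$.

Suppose that $(U+tA)q=h$ with $t\ge0$. Then $q$ lies in the closed span of the $e_j$. Comparing coordinates gives $t>0$ and
$$q_0=\frac1{4t},\qquad|q_j|=\frac{|1-1/t|}{4\,t^ja_1\cdots a_j}\quad(j\ge1).$$
Square summability forces $t\ge1$, and then
$$\langle Aq,q\rangle\le\frac2{16}\left(1+\frac{4(t-1)}{t^2(t+1)}\right)<1.$$
As $t>0$, the last condition in (14) fails.

*Case 2: $m<M$.* Now $\omega_{m,M}=2/(m+M)<1$. We arrange for the solution of $(U+tA)q=h$ to lie outside $K$ when $t<1$ and in the interior of $K$ when $t\ge1$.

*Step 1: planar blocks.* Put $c_j=(2-j^{-2})/(m+M)$ for $j\ge j_0$, where $j_0\ge2$ is so large that $m<c_j<\omega_{m,M}<M$. Define
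$$s_j=\sqrt{1-c_j^2},\qquad\rho_j=\sqrt{c_j-m},\qquad\sigma_j=\sqrt{M-c_j},\qquad d_j=s_j-\rho_j\sigma_j.$$
We have $\rho_j^2\sigma_j^2=s_j^2-j^{-2}$, and $s_j$ is bounded away from zero. Hence $d_j=O(j^{-2})$. In $\mathbb R^2$, let
$$A^0=\begin{pmatrix}m&0\\0&M\end{pmatrix},\qquad U_j=\begin{pmatrix}-c_j&-s_j\\s_j&-c_j\end{pmatrix},\qquad h_j=\frac{(\rho_j,-\sigma_j)}{\sqrt{j^3c_j(M-m)}}.$$

Write $\tau=t-1$. For $t\ge0$ we have $\det(U_j+tA^0)=\tau^2+t/j^2>0$, and Cramer's rule gives
$$q_j(t):=(U_j+tA^0)^{-1}h_j=\frac{\tau(M\rho_j,-m\sigma_j)-d_j(\sigma_j,\rho_j)}{(\tau^2+t/j^2)\sqrt{j^3c_j(M-m)}}.$$
In the inner product $\langle A^0\cdot,\cdot\rangle$, the vectors $(M\rho_j,-m\sigma_j)$ and $(\sigma_j,\rho_j)$ are orthogonal, and each has squared length $c_j(M-m)$. Therefore

$$\varphi_j(t):=\langle A^0q_j(t),q_j(t)\rangle=\frac{j(\tau^2+d_j^2)}{(j^2\tau^2+t)^2}. \tag{15}$$

Put $\Sigma(t)=\sum_{j\ge j_0}\varphi_j(t)$, so that $\Sigma(1)=\sum_jjd_j^2<\infty$. We claim that, for some constant $B$,

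$$\left|\Sigma(t)-\Sigma(1)-\tfrac12\right|\le B\min\{1,|t-1|\},\quad t\ge0,\ t\ne1. \tag{16}$$

For $|\tau|\ge1/2$, formula (15) is $O(j^{-3})$ uniformly in $t$, which suffices. Let $0<|\tau|<1/2$. The function $y\mapsto y/(y^2+t)^2$ has uniformly bounded variation on $[0,\infty)$. Comparing its Riemann sum of mesh $|\tau|$ with its integral gives
$$\sum_{j\ge j_0}\frac{j\tau^2}{(j^2\tau^2+t)^2}=\int_0^\infty\frac{y\,dy}{(y^2+t)^2}+O(|\tau|)=\frac12+O(|\tau|).$$
Also $|(j^2\tau^2+t)^{-2}-1|=O(|\tau|+\min\{1,j^2\tau^2\})=O(j|\tau|)$. Since $\sum_jj^2d_j^2<\infty$, the remaining part of $\Sigma(t)$ equals $\Sigma(1)+O(|\tau|)$. This proves (16).

*Step 2: placing the blocks in $H$.* A point of the essential spectrum is an eigenvalue of infinite multiplicity or a limit of other spectral points. Use orthogonal eigenlines in the first case, and spectral subspaces of disjoint small intervals in the second. For any prescribed $\eta_j>0$, this gives mutually orthogonal, nonzero, closed $A$-invariant subspaces $X_j,Y_j$ with
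$$\|(A-mI)|_{X_j}\|\le\eta_j,\qquad\|(A-MI)|_{Y_j}\|\le\eta_j.$$
Put $H_j=X_j\oplus Y_j$. By leaving one further subspace unused, we ensure that the orthogonal complement $H_0$ of all the $H_j$ is nonzero.

Choose a unit vector in each of $X_j$ and $Y_j$, and identify their span with $\mathbb R^2$. Let $U=U_j$ on this plane, and let $U=I$ on the orthogonal complement of all these planes. Then $U$ is an isometry with $\langle Ux,x\rangle\ge-\omega_{m,M}\|x\|^2$. Both $U$ and $A$ leave $H_0$ and each $H_j$ invariant.

Extend $A^0$ to $H_j$ as $mI\oplus MI$. On $H_j$ we have $\|(U+tA^0)^{-1}\|\le B_j/(1+t)$ for all $t\ge0$, where $B_j$ does not depend on the chosen subspaces. For small $\eta_j$, the Neumann series shows that $R_j(t)=((U+tA)|_{H_j})^{-1}$ exists for all $t\ge0$. As $\eta_j\to0$, its distance from $(U+tA^0)^{-1}$ tends to zero uniformly in $t$.

Put $\tilde\varphi_j(t)=\langle AR_j(t)h_j,R_j(t)h_j\rangle$. Since $R_j'=-R_jAR_j$, we can choose $\eta_j$ so that
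$$|\tilde\varphi_j(t)-\varphi_j(t)|+|\tilde\varphi_j'(t)-\varphi_j'(t)|\le2^{-j},\quad t\ge0.$$
Then $\tilde\Sigma=\sum_j\tilde\varphi_j$ differs from $\Sigma$ by a bounded Lipschitzian function. So $\tilde\Sigma$ also satisfies (16), with a larger $B$.

*Step 3: conclusion.* Take a nonzero $z\in H_0$. The function $\varphi_0(t)=\langle A(I+tA)^{-2}z,z\rangle$ has a continuous negative derivative on $[0,\infty)$. After multiplying $z$ by a large number, we have
$$|\varphi_0(t)-\varphi_0(1)|>B\min\{1,|t-1|\},\quad t\ge0,\ t\ne1.$$
Put $\varphi=\varphi_0+\tilde\Sigma$ and $\Lambda=\varphi(1)+\frac12$. By (16),

$$\varphi(t)>\Lambda\quad(0\le t<1),\qquad\varphi(t)<\Lambda\quad(t\ge1). \tag{17}$$

Let $h=\Lambda^{-1/2}(z+\sum_jh_j)$, which belongs to $H$ because $\|h_j\|^2=1/(j^3c_j)$. If $(U+tA)q=h$ with $t\ge0$, then solving block by block gives $\langle Aq,q\rangle=\varphi(t)/\Lambda$. By (17), the third condition in (14) fails when $t<1$, and the fourth fails when $t\ge1$. $\square$

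We now return to the feasible sets considered in [4].

**Theorem 12.** *Let $T_1,\dots,T_N$ be strict pseudocontractions on $H$ such that $K=\bigcap_i\operatorname{Fix}(T_i)$ is bounded and has an interior point. If $\delta<\min_i\omega(\operatorname{Fix}(T_i))$, then the conclusions of Theorem 8 hold. In particular, they hold in each of the following cases:*

(i) *every $\operatorname{Fix}(T_i)$ is a ball or a half-space, and $\delta<1$;*

(ii) *every $\operatorname{Fix}(T_i)$ is a half-space or a set $\{g_i\le0\}$ with $g_i$ an $(m,M)$-function, and $\delta<\omega_{m,M}$.*

*If $\dim H=\infty$, the bound on $\delta$ cannot be weakened in (i) or in (ii), even to allow equality.*

*Proof.* Combine Theorem 8 with Proposition 10. In (ii), $\inf g_i<0$ because $\{g_i\le0\}$ has an interior point. For the last assertion, take $T_i=P_K$ with $K$ as in Theorem 11. Use $A=I$ for (i), and for (ii) use $A=mI\oplus MI$ with both summands infinite-dimensional. $\square$

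Without some condition on the shape of $K$, no positive $\delta$ is allowed.

**Proposition 13.** *Let $K$ be bounded, noncompact, and contained in a closed subspace $V$ with $\dim V^\perp\ge\dim V$. Then (1) has a solution for every $F\in\mathcal C$ if and only if $\delta\le0$.*

*Proof.* If $\delta\le0$, apply Proposition 6(i). Let $\delta>0$, and choose $s$ with $\sqrt{r/\gamma}<s<L$. Take a linear isometry $J:V\to V^\perp$ and define
$$U(x+Jy+z)=Jx-y+z,\qquad x,y\in V,\quad z\perp V\oplus JV.$$
This is an isometry with $\langle Uw,w\rangle\ge0$. So $sU$ satisfies both the Lipschitz bound and (2) with a uniform positive margin.

Let $f$ be given by Proposition 6(ii). For small $\varepsilon>0$, the mapping $F=sU+\varepsilon(I-f)P_K$ belongs to $\mathcal C$. For every $q\in K$ we have $Uq\perp V$, and hence
$$\langle F(q),f(q)-q\rangle=-\varepsilon\|f(q)-q\|^2<0. \qquad\square$$

*Example 14.* On general sets, solvability can persist beyond $\omega(K)$. In $\ell^2$, let
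$$K=\{x:\|x\|\le1,\ \langle x,e_j\rangle\le\tfrac45\text{ for all }j\}.$$
The normal sequence $x_n=\frac45e_{2n}+\frac35e_{2n+1}$, $v_n=e_{2n}$ shows that $\omega(K)\le\frac45$. Nevertheless, (1) is solvable for every $F\in\mathcal C$ whenever $\delta<1$.

Indeed, the solution set $S$ over the unit ball is compact by Theorem 8. Choose $J$ such that $\langle x,e_j\rangle<\frac45$ for all $x\in S$ and $j>J$. Let $K_J\supset K$ be the ball cut by the first $J$ half-spaces only. By Theorem 12(i), there is a solution $q$ over $K_J$. If one of these half-spaces is active at $q$, then all other coordinates of $q$ are at most $\frac35$. If none is active, then $q\in S$. In both cases $q\in K$, so $q$ solves (1) over $K$.

*Remark 15.* Scheme (3) need not find the solutions provided by Theorem 8. Let $K$ be the unit disc in $\mathbb R^2$, let $T_i=P_K$, and let $F$ be $L$ times the rotation through $\pi/2$. Then $F\in\mathcal C$ for every $\delta\ge0$, and the only solution is $0$. But $\|x_{n+1}\|\ge\|x_n\|$ whenever $x_n\in K$, so (3) converges to $0$ only if it lands there. For a single constraint, a different method succeeds.

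**Theorem 16.** *Let $g$ be an $(m,M)$-function, let a point $z$ with $g(z)<0$ be given, and let $F\in\mathcal C$ with $\delta<\omega_{m,M}$. For $0<\varepsilon<1/2$, one can compute $x\in H$ and $t\ge0$ with*

$$\|F(x)+t\nabla g(x)\|\le\varepsilon,\qquad|\min\{t,-g(x)\}|\le\varepsilon \tag{18}$$

*using $O(\log^2(1/\varepsilon))$ evaluations of $F$, $g$, and $\nabla g$. The implied constant, which may be very large, depends only on $\gamma,r,L,m,M,g(z),\|F(z)\|$, and $\|\nabla g(z)\|$.*

*Proof.* Put $G_t=F+t\nabla g$, and define $c_0>0$ as in Lemma 7 with $\omega_{m,M}$ in place of $\omega(K)$. By (5)–(7), for all $t,\sigma\ge0$,

$$\|G_t(x)-G_t(y)+\sigma(x-y)\|\ge c_0(\nu+tm)\|x-y\|. \tag{19}$$

First, we solve $G_t(x)=0$ for fixed $t$ by the classical method of continuation. Put $\eta=c_0\nu/5$ and $J=\lceil4(L+tM)/\eta\rceil$. We show, for $j=J,\dots,0$, that $G_t+j\eta I$ is bijective. We also construct a procedure $R_j(x,h)$, using $2^{J-j}$ evaluations of $G_t$, that reduces the distance from $x$ to $(G_t+j\eta I)^{-1}h$ by a factor of at least $4$.

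For $j=J$, the contraction $R_J(x,h)=(h-G_t(x))/(J\eta)$ does this. Suppose the claim holds for $j+1$. By (19),
$$\Psi(x)=(G_t+(j+1)\eta I)^{-1}(h+\eta x)$$
is a $\frac15$-contraction. Its fixed point $x^*$ is the unique solution of $(G_t+j\eta I)x^*=h$. For $x'=R_{j+1}(x,h+\eta x)$,
$$\|x'-x^*\|\le\tfrac14\|x-\Psi(x)\|+\|\Psi(x)-x^*\|\le\left(\tfrac14\cdot\tfrac65+\tfrac15\right)\|x-x^*\|=\tfrac12\|x-x^*\|.$$
Two such steps define $R_j$ and complete the induction.

Next, let $x(t)$ be the zero of $G_t$, and let $z_0$ minimize $g$. Then $\|z-z_0\|\le\|\nabla g(z)\|/m$. From (19),
$$\|x(t)-z_0\|\le\frac{\|F(z_0)\|}{c_0(\nu+tm)},\qquad\|x(t)-x(t')\|\le\frac{\|\nabla g(x(t'))\|}{c_0\nu}\,|t-t'|.$$
Hence $\phi(t)=g(x(t))$ is Lipschitzian. Since $\phi(t)\le g(z)+\frac M2\|x(t)-z_0\|^2$, there is $T>0$ with $\phi(T)<0$. Both $T$ and a Lipschitz constant $B>0$ of $\phi$ can be computed from the listed data.

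For any $t\in[0,T]$, applying $R_0(\cdot,0)$ to $z$ a total of $O(\log(1/\varepsilon))$ times gives a point $x$ with $\|G_t(x)\|\le\varepsilon$ and $|g(x)-\phi(t)|\le\varepsilon/2$. Stop if (18) holds. Otherwise $|g(x)|>\varepsilon$, so $g(x)$ has the sign of $\phi(t)$.

Begin with $t=0$. If the method does not stop there, then $\phi(0)>0$, and we bisect $[0,T]$. Each retained interval contains a zero of $\phi$. Once its length is at most $\varepsilon/(2B)$, the next trial has $|g(x)|\le\varepsilon$ and the method stops. This takes $O(\log(1/\varepsilon))$ trials. $\square$
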